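# How Accurate Can a Linear Sketch for the Hamming Norm Be? (One Counter, One Sample)

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $l_0$ sketch of Cormode, Datar, Indyk, and Muthukrishnan estimates the number of nonzero entries of a vector from $m$ linear counters. With the harmonic mean decoder, its error approaches that of estimating a rate from $m$ exponential samples. We prove that this is the exact limit of linear sketching for real vectors whose nonzero magnitudes lie in a wide range $[1,U]$. For every $m$ and every relative error $\epsilon\le1/2$, the least worst-case failure probability of any randomized sketch converges to that of the $l_0$ sketch as the dimension and $U$ grow. This holds even for adaptively chosen counters. We also study integer vectors bounded by $U$, with counters computed exactly and then truncated to $b$ significant bits. Here there is a threshold at $b\approx\log_2U$. For fixed failure probability, $\epsilon\to0$, dimension much larger than $1/\epsilon^2$, and $\log(1/\epsilon)=o(\sqrt{\log U})$, the $l_0$ sketch has the optimal length, including the leading constant, if $b$ is a constant factor below the threshold. If $b$ is a constant factor above it, we construct a sketch that is shorter by an unbounded factor.

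**Index Terms**—Data stream analysis, Hamming norm, linear sketches, lower bounds, minimax estimation.

## 1 Introduction

A stream of additions and subtractions defines a vector $a$ of dimension $n$. Its Hamming norm $|a|_H$ is the number of nonzero entries. This counts the distinct items in one stream, and $|a-a'|_H$ counts the disagreements between two. A linear sketch $Aa$ suits both tasks, since it can be updated, added, and subtracted.

Cormode et al. [8] fill $A$ with $p$-stable random variables for very small $p$. When the nonzero entries have magnitudes in $[1,U]$, this *$l_0$ sketch* attains relative error $\epsilon$ and failure probability $\delta$ with $O(\epsilon^{-2}\log(1/\delta))$ counters, whatever the dimension. As $p\to0$, each counter supplies one exponential random variable of rate $|a|_H$ [6], [12].

A counter is a real number, so it could carry much more than one sample. Its lower digits might describe further items, or correlated rows might be decoded jointly. We determine when such gains are possible. Let $z_\delta$ be the number that a standard normal variable exceeds in magnitude with probability $\delta$. Our results are as follows.

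1. **The exact limit.** For real entries and fixed $m$ and $\epsilon\le1/2$, the best possible failure probability tends to an explicit Gamma probability as $n,U\to\infty$. The $l_0$ sketch attains it as $p\to0$ (Corollary 1).
2. **The leading constant.** Up to any fixed slack, the lower bound needs only $n=O(\epsilon^{-2}\log(2/\delta))$ and $U$ polynomial in $1/(\epsilon\delta)$ (Theorem 2). When $n$ and $U$ grow faster than this, $\delta\le 1/2$, and $\epsilon\to0$, the optimal number of counters is $(1+o(1))z_\delta^2/\epsilon^2$.
3. **Adaptivity.** If $\log U$ is a large enough polynomial in $1/(\epsilon\delta)$, the bound also holds when each row may depend on the earlier counters (Theorem 3).
4. **A threshold for integer streams.** The bound holds for integer entries and counters truncated to $b$ bits, provided $b$ is below $\log_2U$ by a large enough multiple of $\log(1/(\epsilon\delta))$ (Theorem 4). For fixed $\delta$, having $g$ bits more than $\log_2U$ reduces the length by a factor of $g$, up to factors polylogarithmic in $1/\epsilon$ and $\log U$, until the length is constant (Theorem 5).

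The proof chooses inputs on which any $m$-row sketch can be simulated from a small set of coordinates, its *core*. Only about $m$ members of the core carry information about the norm, and each is worth one exponential sample.

Section 2 motivates the models and Section 3 reviews earlier work. Section 4 gives definitions. Section 5 proves the lower bound, Section 6 treats integer streams, and Section 7 concludes.

## 2 Motivating the Two Models

### 2.1 Streams of Real Values

Prices and sensor readings need not be integers, and [8] points out that the $l_0$ sketch accepts nonintegral entries. Its analysis needs only bounds on their nonzero magnitudes. For such data the natural cost is the number of linear measurements, as in compressed sensing.

### 2.2 Floating Point Counters

On integer data, one exact counter with weights $(2U+1)^i$ stores the whole vector, so precision must be limited. The implementation in [8] uses floating point numbers. As $p\to0$, the decoder needs only their exponents. It is natural to ask whether a different sketch could use the mantissas as well.

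## 3 Prior Work

### 3.1 Sketches and Estimators

Stable sketches are due to Indyk [10]. Li [12] and Clifford and Cosma [6] replaced the median decoder of [8] by a harmonic mean. The median needs asymptotically $1/\ln^22\approx2.08$ times as many counters [6]. Chassaing and Gerin [5] proved optimality among a class of estimators based on order statistics. These results optimize the decoder of a given sketch. Pettie and Wang [15] proved a sharp bound on entropy against Fisher information for a class of insertion-only sketches. Our bound covers every matrix and every decoder.

### 3.2 Lower Bounds

The number of *bits* needed with deletions is nearly determined by Kane et al. [11] and Woodruff and Yang [17]. Such results do not bound the number of real counters. Lower bounds on rows for other norms, such as [2], use Gaussian inputs, whose Hamming norm is always $n$. A sharp constant is known for Euclidean dimension reduction [3]. For the Hamming norm, Agarwal et al. [1] give tight bounds on deterministic measurements. We know of no earlier bound of order $1/\epsilon^2$ for randomized real sketches of this norm.

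### 3.3 Techniques We Build On

Cohen et al. [7] use widely separated magnitudes to make a real sketch behave like a basis of the support columns, in order to attack it with repeated queries. We use leverage scores in place of a basis, which lets a polynomial range suffice for all matrices. Gamma laws for regions determined by a few Poisson points are classical [13]. Section 6.2 uses geometric subsampling [9] and zero tests modulo random primes [11]. The count of exponents in Section 6.3 is an argument of Goemans (see [16]).

## 4 Preliminaries

### 4.1 Sketching Models

Throughout, $0<\epsilon\le1/2$, $0<\delta<1$, $m\ge1$, and $U\ge2$. A *sketch with $m$ counters* is a random matrix $A\in\mathbb R^{m\times n}$, independent of the input, together with a measurable, possibly randomized decoder that knows $A$. Both may depend on all the parameters. The sketch is *$(\epsilon,\delta)$-accurate* if, on every allowed input, the estimate is within $\epsilon|a|_H$ of $|a|_H$ with probability at least $1-\delta$.

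- In the **real model**, each $a_i$ is zero or satisfies $1\le|a_i|\le U$. The decoder sees $Aa$ exactly.
- The **adaptive model** is the same, except that each row may depend on the values of the earlier counters.
- In the **$b$-bit model**, the $a_i$ are integers with $|a_i|\le U$. For each entry $y$ of $Aa$, the decoder sees $\mathrm{fl}_b(y)$, which keeps the sign, the exponent, and the leading $b\ge1$ binary digits. Exponents are unbounded, and truncation happens once, after exact summation.

### 4.2 Gamma Distributions

Let $G_k$ have the Gamma distribution with shape $k>0$ and rate 1. Define

$$h=\ln\frac{1+\epsilon}{1-\epsilon},\qquad \Delta_k(x)=\inf_y\Pr\bigl[\ln G_k\notin[y,y+x]\bigr].$$

The function $\Delta_k(x)$ is continuous and nonincreasing in both arguments. Monotonicity in $k$ holds because, for $k<k'$, $G_k$ is distributed as $G_{k'}$ times an independent Beta variable.

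**Fact.** As $x\to0$, uniformly in $\delta\le2/3$, the least $k$ with $\Delta_k(x)\le\delta$ is $(1+o(1))\,4z_\delta^2/x^2$.

This is the standard Laplace approximation for $\ln(G_k/k)$, whose density is proportional to $\exp(-k(e^y-1-y))$. It gives the normal limit when $kx^2$ is bounded, and $\ln(1/\Delta_k(x))\sim kx^2/8$ when $kx^2\to\infty$.

**Theorem 1 (essentially [6, Proposition 6]; see also [12]).** *If $\delta>\Delta_m(h)$ and $p$ is small enough, the $l_0$ sketch with $m$ counters and a harmonic mean decoder is $(\epsilon,\delta)$-accurate in all three models.*

**Proof.** Output zero if all counters vanish. Otherwise let $d=|a|_H>0$. The counters are distributed as $y_j=\|a\|_pX_j$ with independent symmetric $p$-stable $X_j$. The sampling formula in [8, Section 5.4] shows that $|X_j|^{-p}$ converges in law to a unit exponential as $p\to0$.

We have $d\le\|a\|_p^p\le U^pd$, and truncation changes $|y_j|^p$ by a factor of at most $2^p$. Hence $d\sum_j|y_j|^{-p}$ converges in law to $G_m$, uniformly in $a$. The failure probability of the estimate $c/\sum_j|y_j|^{-p}$ therefore tends to $\Pr[G_m\notin[c/(1+\epsilon),c/(1-\epsilon)]]$. Its infimum over $c$ is $\Delta_m(h)$. □

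## 5 Our Lower Bound

We first bound what can be learned from an observation with a Gamma likelihood. We then define the hard inputs and show that every sketch reduces to such an observation. Fix a slack parameter $0<\eta\le1/10$.

### 5.1 Observations with a Gamma Likelihood

**Lemma 1.** *There is $K=K(\eta)>1$ with the following property. For each $t>0$, let $Q_t$ be a measure on observations $o$, of total mass at most 1, of the form*

$$Q_t(do)=t^{k(o)}e^{-tV(o)}\,\nu(do),\qquad k,V\ge0, \tag{1}$$

*where $k$, $V$, and $\nu$ do not depend on $t$. Let $J(o)$ be an interval of length at most $x\le2$. Suppose that, for some $T>0$ and all $t\in[T,KT]$,*

$$Q_t[k\le M]\ge1-2\eta\qquad\text{and}\qquad Q_t[\ln t\notin J]\le\delta'.$$

*Then $\delta'\ge(1-6\eta)\Delta_{M+\eta}(x)$.*

**Proof.** Give $t$ a Gamma prior with shape $\eta$ and rate $\beta$. Choose an interval $[l,r]$ containing $\ln t$ with probability at least $1-\eta^2$. Changing $\beta$ only translates $\ln t$, so the length $s=r-l$ can depend on $\eta$ alone. Put $\ln K=3s+4$, and choose $\beta$ so that

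$$I=[l-2-s,\;r+2+s]=[\ln T,\ln KT].$$

Consider the joint measure of $(t,o)$. By (1), the posterior of $t$ is Gamma with shape $k+\eta$ and rate $V+\beta$. Write $P_o$ for the posterior of $\ln t$. Its density is log-concave.

Call $o$ *good* if $k(o)\le M$ and $P_o([l,r])\ge1-\eta$. The first condition holds with mass at least $(1-\eta^2)(1-2\eta)$. By Markov's inequality, the second fails with mass at most $\eta$. So good observations have mass at least $1-4\eta$.

We claim that $P_o(I^c)\le2\eta P_o(J^c)$ for good $o$. If $J$ misses $[l,r]$, this follows from $P_o(I^c)\le\eta$ and $P_o(J^c)\ge1-\eta$. Otherwise $J\subseteq[l-2,r+2]$. The distribution function $F$ of $P_o$ is log-concave, so

$$\frac{F(l-2-s)}{F(l-2)}\le\frac{F(l)}{F(r)}\le2\eta .$$

The same argument for $1-F$ handles the right tail and proves the claim.

Thus $P_o(I\setminus J)\ge(1-2\eta)\Delta_{M+\eta}(x)$ for every good $o$. The event $\ln t\in I\setminus J$ has total mass at most $\delta'$, and the lemma follows. □

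### 5.2 The Hard Inputs

Put

$$T=C_1\epsilon^{-2}\ln(2/\delta),\qquad N=\lceil2KT/\eta\rceil,$$

where $C_1=C_1(\eta)$ is large. We use only the first $N$ coordinates. Let $\Lambda=\ln(U/2)$ and $\Lambda_0=\Lambda/(1+\eta/K)$, and assume $\Lambda_0\ge1$. Call $[0,\Lambda_0]$ the *body* and $(\Lambda_0,\Lambda]$ the *cap*. The cap has length $D=\eta\Lambda_0/K$.

**Definition 1.** For $t>0$, the distribution $\mathcal D_t$ draws each coordinate independently as follows. Take a Poisson process of intensity $t/(N\Lambda_0)$ on the body and $\rho=KT/(N\Lambda_0)$ on the cap. Let $s_i$ be its largest point, or $-\infty$ if it has none. Set $a_i=\xi_ie^{s_i}$, where $\xi_i$ is independent and uniform on $[1,2]$.

The nonzero entries lie in $[1,U]$. The cap does not depend on $t$, and its purpose is to mask sums of many body entries.

For $t\in[T,KT]$, each process has mean size $(t+\eta T)/N\le\eta$. Consequently, the density of $s_i$ is at most $\rho\le1/\Lambda_0$ everywhere, and at least $\rho/2$ on the cap.

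For every $t>0$, two properties will give the form (1):

- **(P1)** The probability of having no point above a given threshold is $ce^{-tv}$, with $c>0$ and $v\ge0$ independent of $t$.
- **(P2)** The density of $s_i$ at a given point has this form in the cap, and is $t$ times this form in the body.

**Lemma 2.** *Each estimate $\hat d$ determines an interval $J(\hat d)$ of length at most $(1+4\eta)h\le2$ with the following property. If $t\in[T,KT]$ and $\hat d$ has relative error above $\epsilon$ with probability at most $\delta'$ under $\mathcal D_t$, then $\Pr[\ln t\notin J(\hat d)]\le\delta'+\eta\delta$.*

**Proof.** The norm $d$ is binomial with mean $\mu(t)=N(1-e^{-x})\ge T/2$, where $x=(t+\eta T)/N$. For large $C_1$, the Chernoff bound gives $|\ln d-\ln\mu(t)|\le\eta\epsilon$ except with probability $\eta\delta$. A correct estimate then confines $\ln\mu(t)$ to an interval of length $h+2\eta\epsilon\le(1+\eta)h$. On $[T,KT]$,

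$$\frac{t\mu'(t)}{\mu(t)}=\frac{t}{t+\eta T}\cdot\frac{x}{e^x-1}\ge1-2\eta .$$

So $\ln t$ is confined to an interval of length at most $(1+\eta)h/(1-2\eta)\le(1+4\eta)h$. □

### 5.3 The Core of a Sketch

Fix a matrix $A$ with columns $A_i$. Put $v_i=e^{s_i}A_i$, so that $Aa=\sum_i\xi_iv_i$. For $S\subseteq[N]$, let $M_S=\sum_{j\in S}v_jv_j^{\mathsf T}$ and

$$\ell_S(v)=\min\Bigl\{\|u\|_2^2:\sum_{j\in S}u_jv_j=v\Bigr\}=\min\{c\ge0:vv^{\mathsf T}\preceq cM_S\},$$

with value $\infty$ outside the span. The *leverage scores* $\ell_i=\ell_{[N]}(v_i)$ sum to the rank of $M_{[N]}$, which is at most $m$.

The second formula gives $\ell_i=g/(1+g)$, where $g=\ell_{[N]\setminus\{i\}}(v_i)$. Hence, for finite $s_i$,

$$\ell_i=\frac1{1+e^{-2(s_i-c_i)}}, \tag{2}$$

where $c_i\in[-\infty,\infty]$ depends only on $A$ and the other $s_j$. Put

$$\theta=\frac{(\eta\delta)^2}{4N^3},\qquad w=\tfrac12\ln(1/\theta).$$

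**Definition 2.** A set $S$ is a *core* if $\ell_S(v_i)\ge(1+N\theta)\theta$ for all $i\in S$, and $\ell_S(v_i)<\theta$ for all $i\notin S$.

This definition involves $s$ but not $\xi$.

**Lemma 3.** *There is at most one core. For $t\in[T,KT]$, a core exists with probability at least $1-\eta\delta$.*

**Proof.** Let $S^*=\{i:\ell_i\ge\theta\}$. If $S$ is a core, then $M_S\preceq M_{[N]}\preceq(1+N\theta)M_S$. Therefore

$$\ell_S(v_i)/(1+N\theta)\le\ell_i\le\ell_S(v_i),$$

which forces $S=S^*$.

Conversely, $M_{S^*}\succeq(1-N\theta)M_{[N]}$, so $\ell_i\le\ell_{S^*}(v_i)\le\ell_i/(1-N\theta)$. Thus $S^*$ is a core unless some $\ell_i$ lies in $[(1-N\theta)\theta,(1+N\theta)\theta]$. Given the other coordinates, (2) shows that this confines $s_i$ to an interval of length at most $2N\theta$. The density of $s_i$ is at most 1, so the total probability is at most $2N^2\theta\le\eta\delta$. □

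**Lemma 4.** *Fix $s$ with core $S$. The laws of $Aa$ and $\sum_{j\in S}\xi_jv_j$ are within total variation distance $\eta\delta$.*

**Proof.** Condition on the $\xi_i$ outside $S$. By the first formula for $\ell_S$ and the triangle inequality,

$$\sum_{i\notin S}\xi_iv_i=\sum_{j\in S}u_jv_j\qquad\text{with}\quad\|u\|_2\le2N\sqrt\theta .$$

So $Aa=\sum_{j\in S}(\xi_j+u_j)v_j$. Translating the uniform distribution on a unit cube by $u$ changes it by at most $\|u\|_1\le2N^{3/2}\sqrt\theta=\eta\delta$ in total variation. □

The core may be much larger than $m$. The next lemma shows that almost all of the excess lies in the cap.

**Lemma 5.** *Suppose $D\ge9w/\eta^2$ and $t\in[T,KT]$. With probability at least $1-\eta$, at most $(1+\eta)m$ indices have both $\ell_i\ge\theta$ and $s_i$ in the body.*

**Proof.** If $r$ indices have $\ell_i\ge1-\theta$, then $r\le m+N\theta<m+1$, so $r\le m$. Let $X$ count the body indices with $\theta\le\ell_i<1-\theta$.

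Condition on all $s_j$ with $j\ne i$. By (2), index $i$ contributes to $X$ only if $|s_i-c_i|\le w$, which has probability at most $2w\rho$. Moreover, it cannot contribute unless $c_i\le\Lambda_0+w$. In that case every $s_i\ge\Lambda_0+w$ gives $\ell_i\ge1/2$, so the conditional mean of $\ell_i$ is at least $\rho(D-w)/4$.

In either case, the conditional probability of contributing is at most $8w/(D-w)$ times the conditional mean of $\ell_i$. Averaging and summing over $i$,

$$\mathbb E X\le\frac{8w}{D-w}\sum_i\mathbb E\ell_i\le\eta^2m .$$

Markov's inequality completes the proof. □

### 5.4 The Main Theorem

**Theorem 2.** *For every $0<\gamma<1$ there is a constant $C$ such that the following holds. If $n\ge C\epsilon^{-2}\ln(2/\delta)$ and $U\ge(\epsilon\delta)^{-C}$, then every $(\epsilon,\delta)$-accurate sketch with $m$ counters in the real model satisfies*

$$\delta\ \ge\ (1-\gamma)\,\Delta_{(1+\gamma)m}\bigl((1+\gamma)h\bigr). \tag{3}$$

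*This holds even if the inputs are promised to be nonnegative.*

**Proof.** Take $\eta=\gamma/10$. We have $N=O_\eta(\epsilon^{-2}\ln(2/\delta))$ and $w=O_\eta(\ln(1/(\epsilon\delta)))$. A large $C$ therefore ensures that $n\ge N$, $\Lambda_0\ge1$, and $D\ge9w/\eta^2$. For later use, we assume only that the sketch fails with probability at most $(1+\eta)\delta$ under each $\mathcal D_t$ with $t\in[T,KT]$.

When a core $S$ exists, let the observation $o$ consist of the sketch's randomness, the set $S$, and $(s_j,\xi_j)_{j\in S}$. Let $Q_t$ be its law under $\mathcal D_t$, restricted to the event that a core exists. By uniqueness, $Q_t$ has mass at most 1 for every $t>0$.

Fix $A$, $S$, and $(s_j)_{j\in S}$. The conditions on members of $S$ in Definition 2 are then determined. For each $i\notin S$, the condition says that process $i$ has no point above a threshold determined by these data. The processes are independent, so (P1) and (P2) show that $Q_t$ has the form (1), where $k(o)$ is the number of members of $S$ in the body. Lemmas 3 and 5 give

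$$Q_t[k\le(1+\eta)m]\ge1-2\eta\qquad\text{for }t\in[T,KT].$$

From $o$, compute $\sum_{j\in S}\xi_jv_j$, run the decoder on it, and form the interval $J$ of Lemma 2. By Lemmas 2 and 4, $Q_t[\ln t\notin J]\le(1+3\eta)\delta$ for the same $t$. Since $(1+\eta)m+\eta\le(1+2\eta)m$, Lemma 1 yields

$$(1+3\eta)\delta\ge(1-6\eta)\,\Delta_{(1+2\eta)m}\bigl((1+4\eta)h\bigr).$$

This implies (3). □

**Corollary 1.** *In the real model:*

1. *For fixed $m$ and $\epsilon$, the infimum over sketches of the worst-case failure probability tends to $\Delta_m(h)$ as $n,U\to\infty$.*
2. *Suppose that $\epsilon\to0$, $\delta\le1/2$, $\epsilon^2n/\ln(2/\delta)\to\infty$, and $\ln U/\ln(1/(\epsilon\delta))\to\infty$. Then the least number of counters is $(1+o(1))z_\delta^2/\epsilon^2$.*

**Proof.** Theorem 1 gives the upper bounds. For the lower bounds, let $\gamma\to0$ in Theorem 2. Part 1 uses continuity of $\Delta$. Part 2 uses the Fact and $h\sim2\epsilon$. □

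### 5.5 Adaptive Counters

Lemma 5 needs $A$ to be independent of the input. With a wider range, we can instead eliminate one coordinate per counter.

**Theorem 3.** *Theorem 2 holds in the adaptive model if its condition on $U$ is replaced by $\ln U\ge(\epsilon\delta)^{-C}$. In particular, part 1 of Corollary 1 holds in that model.*

**Proof.** We may assume $m\le N$. Otherwise the Chernoff bound gives $\Delta_m(h)\le\delta$, and (3) is immediate.

We define an *ideal run* on an input from $\mathcal D_t$. It maintains a set of free coordinates, initially all of them, and expresses each eliminated coordinate as an affine function of the free ones. After substitution, the next query has the form $c_0+\sum_{i\text{ free}}c_ia_i$.

If every term of the sum is zero, answer $c_0$. Otherwise choose the *pivot* $j$ maximizing $|c_j|e^{s_j}$, answer $y=c_0+c_je^{s_j}\xi_j$, and eliminate coordinate $j$ by the formula

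$$a_j=\Bigl(y-c_0-\sum_{i\text{ free},\,i\ne j}c_ia_i\Bigr)\Big/c_j . \tag{4}$$

Let the record $o$ list the sketch's randomness and, for each step, either $(j,s_j,\xi_j)$ or the absence of a pivot. A record constrains each remaining process only to have no point above some threshold. Hence its law has the form (1) with $k\le m$. Given the record so far, the free coordinates remain independent and their $\xi_i$ remain uniform. For $t\in[T,KT]$, each free $s_i$ has conditional density at most $2\rho$.

Let hybrid $r$ perform $r$ ideal steps and then answer exactly, using the true free coordinates and the stored formulas. Hybrid 0 is the real run and hybrid $m$ is the ideal run. Hybrids $r$ and $r+1$ agree if step $r+1$ has no pivot. Otherwise both satisfy (4) with their own answer $y$, so their continuations are the same function of $y$, $j$, and the other free coordinates.

The exact answer replaces $\xi_j$ by $\xi_j+\zeta$, where $\zeta=\sum_{i\ne j}c_ia_i/(c_je^{s_j})$ does not depend on $\xi_j$. The two hybrids are therefore within total variation distance $\mathbb E\min(1,|\zeta|)$.

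Put $R=4N^2/(\eta\delta)$. We have $|\zeta|\le2N/R$ unless two finite values of $\ln|c_i|+s_i$ are within $\ln R$ of each other. That event has probability at most $2N^2\rho\ln R$. Summing over the steps, the real and ideal outputs are within

$$\eta\delta/2+2N^3\ln R/\Lambda_0\le\eta\delta$$

for large $C$. Lemmas 1 and 2 now give (3) as before. □

## 6 Integer Streams and Floating Point Counters

### 6.1 Short Mantissas

A counter with noticeably fewer digits than a count cannot detect that the counts are integers.

**Theorem 4.** *Theorem 2 holds in the $b$-bit model if its condition on $U$ is replaced by $U\ge2^b(\epsilon\delta)^{-C}$. Hence Corollary 1 holds in that model with $U/2^b$ in place of $U$.*

**Proof.** Again assume $m\le N$. Put $\alpha=\eta\delta/(8N)$ and $Z=2^{b+2}N^2/\alpha^2$. For large $C$, the range $U/Z$ is wide enough for Theorem 2. Draw $a$ from $\mathcal D_t$ with that range, and let $a'=\lfloor Za\rfloor$ coordinatewise. This is an allowed integer input with the same support.

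Fix $A$, $s$, and a row $(c_i)$. Let $y=Z\sum_ic_ia_i$, $y'=\sum_ic_ia_i'$, and $W=Z\max_i|c_i|e^{s_i}$. If $W=0$, then $y=y'=0$. Otherwise $y$ has density at most $1/W$, and

$$|y|\le2NW,\qquad|y-y'|\le NW/Z\le\alpha W .$$

Jumps of $\mathrm{fl}_b$ located at magnitude at least $\alpha W$ are at least $2^{-b}\alpha W$ apart. So at most $8N2^b/\alpha$ of them lie at magnitudes in $[\alpha W,3NW]$. If $\mathrm{fl}_b(y)\ne\mathrm{fl}_b(y')$, then either $|y|\le2\alpha W$ or $y$ is within $NW/Z$ of one of these jumps. This has probability at most

$$4\alpha+\frac{8N2^b}{\alpha}\cdot\frac{2N}{Z}=8\alpha .$$

Thus all the truncated counters agree except with probability $8\alpha m\le\eta\delta$. Applying the given decoder to $\mathrm{fl}_b(ZAa)$ defines a real-model sketch that fails with probability at most $(1+\eta)\delta$ under $\mathcal D_t$. This is all that the proof of Theorem 2 assumed. □

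### 6.2 A Shorter Sketch for Long Mantissas

Once a mantissa can hold a count, its spare digits can hold many samples, each using far fewer than $\log U$ bits. Put $L=\log_2(\epsilon^{-1}\log_2U)$.

**Theorem 5.** *For fixed $\delta$ there is a constant $C$ such that, if $g=b-\log_2U\ge CL^2$, then $O(1+L^2/(\epsilon^2g))$ counters suffice for $(\epsilon,\delta)$-accuracy in the $b$-bit model, for every $n$.*

**Proof.** Let $d=|a|_H$. By Theorem 1, $O(1)$ counters detect $d=0$ and otherwise give an integer $j^*$ with $d\le2^{j^*}<6d$, except with probability $\delta/5$. Condition on such a $j^*$. The rest of the sketch is independent of it.

*Tests.* For $0\le j\le\lceil\log_26n\rceil$, a *test at level $j$* is a random set containing each index independently with probability $1-\exp(-2^{-j})$. Draw $R=O(\epsilon^{-2})$ independent tests per level. A test at level $j^*$ misses the support with probability $e^{-x}$, where $x=d/2^{j^*}\in(1/6,1]$. If $f$ is the fraction that miss, then for a suitable $R$ the estimate $-2^{j^*}\ln f$ has relative error at most $\epsilon$, except with probability $\delta/5$. It remains to read these $R$ outcomes from few counters.

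*Packing.* Let $H=\lceil\log_2(5R/\delta)\rceil$. Partition the levels into blocks of $2H$ consecutive levels in two ways, offset by $H$. In one partition, $j^*$ lies in the lower half of its block. Split the test numbers $1,\dots,R$ into $\lceil R/k\rceil$ groups of size at most $k$, where $1\le k\le R$ is chosen below. Use one counter for each group and each partition.

Let $P=\lceil\max(2kH,\,5R(1+\log_2U)/\delta)\rceil$. From the $(P+1)$th through $2P$th primes, draw $2kH$ uniformly without replacement, and let $\Pi$ be their product. Within each block of a counter, assign these primes to its tests, one each.

By the Chinese remainder theorem, define a weight $w_{i,B}\in[0,\Pi)$ for index $i$ and block $B$. Its residue modulo a test's prime is independently uniform if the test contains $i$. All its other residues are zero. Number the blocks upward from zero and put $W=10n\Pi U$. The counter is the linear form

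$$\sum_BW^BY_B,\qquad Y_B=\sum_iw_{i,B}\,a_i .$$

*Decoding.* Let $B$ be the block with $j^*$ in its lower half. Count the pairs consisting of a test and a support index that it contains. Above $B$, their expected number is at most $R2^{-H}\le\delta/5$. Within $B$, it is at most $R2^H$. So, except with probability $2\delta/5$, there are none above $B$ and at most $4^H$ within it.

In that event $|Y_B|\le4^H\Pi U$ in every counter of this partition. The counter divided by $W^B$ is within $1/9$ of the integer $Y_B$, because every block sum has magnitude at most $W/10$. Truncation has relative error below $2^{1-b}$. Rounding therefore recovers $Y_B$ exactly, provided

$$2^b\ge16\cdot4^H\Pi U. \tag{5}$$

If a test misses the support, then $Y_B$ vanishes modulo its prime. If the test contains a support index $i$, its prime divides $a_i$ with probability at most $(\log_2U)/P$. When it does not divide $a_i$, the residue is uniform and vanishes with probability at most $1/P$. Hence all $R$ outcomes at level $j^*$ are read correctly except with probability $\delta/5$. The total failure probability is at most $\delta$.

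Finally, $H$ and $\log P$ are $O(L)$, so $\log\Pi=O(kL^2)$. For large $C$, the choice $k=\min(R,\lfloor g/(CL^2)\rfloor)$ satisfies (5), and the number of counters is $O(1+R/k)$. □

### 6.3 The Limit of Packing

We use two published results. Deciding whether two $N$-bit strings have Hamming distance at least $N/2+\sqrt N$ or at most $N/2-\sqrt N$ needs $\Omega(N)$ bits of randomized communication at error $1/3$ [4]. Two $O(N)$-bit integers can be compared using $O(\log N)$ bits, with error any fixed inverse polynomial in $N$ [14].

**Theorem 6.** *If $n\ge\epsilon^{-2}$ and $\delta\le1/4$, every $(\epsilon,\delta)$-accurate sketch in the $b$-bit model has*

$$m=\Omega\left(\frac1{\epsilon^2\,(b+\log(1/\epsilon))\log(1/\epsilon)}\right).$$

**Proof.** Let two players hold $x,y\in\{0,1\}^N$, where now $N=\lfloor\epsilon^{-2}\rfloor$. The truncated sketch of $x-y$ solves the first problem. We show how to compute it cheaply.

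For a row $c$, consider the nonzero values $c\cdot z$ with $z\in\{-1,0,1\}^N$. Choose one $z$ for every second exponent that occurs, obtaining $k$ vectors. Their values grow in magnitude by factors greater than 2, so the vectors have $2^k$ distinct subset sums. These sums are integer points of $[-k,k]^N$. Hence $2^k\le(2k+1)^N$, and $k=O(N\log N)$.

A truncated counter thus has $O(2^bN\log N)$ possible values. Binary search finds it with $O(b+\log N)$ comparisons between $c\cdot x$ and $c\cdot y+\tau$, for known thresholds $\tau$. Replacing both sides by their ranks among all possible values makes each a comparison of $O(N)$-bit integers.

If $m(b+\log N)\ge N$, the theorem holds. Otherwise there are $O(N)$ comparisons, and their total error can be kept below $1/12$. The protocol uses $O(m(b+\log N)\log N)$ bits, which must be $\Omega(N)$. □

Theorems 1 and 4–6 locate the threshold.

**Corollary 2.** *Fix $\delta\le1/4$ and $\beta>0$, and let $b=\lceil\beta\log_2U\rceil$. Suppose that $\epsilon\to0$, $\epsilon^2n\to\infty$, and $\log(1/\epsilon)=o(\sqrt{\log U})$. Let $m^*$ be the least number of counters in the $b$-bit model.*

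- *If $\beta<1$, then $m^*=(1+o(1))z_\delta^2/\epsilon^2$, and the $l_0$ sketch attains this.*
- *If $\beta>1$, then $m^*$ lies between $\Omega\bigl(1/(\epsilon^2L\log U)\bigr)$ and $O\bigl(1+L^2/(\epsilon^2\log U)\bigr)$. In particular, $m^*=o(1/\epsilon^2)$.*

## 7 Concluding Remarks

On real data of sufficiently wide range, replacing the median by a harmonic mean gives all the improvement that the length of the $l_0$ sketch admits. No other matrix or decoder lowers the leading constant. On integer data the same is true while the mantissa is appreciably shorter than a count, and it fails once the mantissa is appreciably longer.

The constant $C$ in Theorem 2 is large and has not been optimized, so our results do not give numerical guarantees for particular machine formats. Three questions remain open: the optimal constant for a fixed range $U$, whether a polynomial range suffices against adaptive counters, and the factor of $L^3$ between the bounds above the threshold.
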